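\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{main}{Theorem}
\theoremstyle{definition}
\newtheorem{invisimark}[thm]{}
\numberwithin{equation}{section}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\epsilon}

\title{How large can the optimal mess be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the search with cleanup problem of Martin and Shankar, objects are taken
from a sorted list of length $n$ and left in a pile until the pile has size
$m$. We study this problem for arbitrary distributions, charging each binary
search its exact number of comparisons and scanning the pile in random order.
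With numbered shelves the optimal $m$ is always $O(\log n)$. With unnumbered
shelves we construct nearly uniform distributions for which it has order
$n^{2/5}$, and we prove that no distribution gives a larger order. We also
determine, up to a constant factor, how close to uniform a distribution must
be to guarantee a logarithmic bound.
\end{abstract}

\maketitle

\section*{Introduction}

You own $n$ books, shelved in alphabetical order. You find each book you need
by binary search and then drop it on your desk, where finding it again takes
a sequential search. When $m$ books are on the desk, you reshelve them all.
Martin and Shankar \cite{MS} asked for the value $m_\opt$ of $m$ which makes
the cost per search smallest.

Suppose all books are equally popular, you remember which ones are out, and
each has its own numbered place on the shelf. In this case they proved
$m_\opt<4\log_2(n+1)$ and conjectured $m_\opt\sim3\log_2n$. In their
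introduction they also predict that $m_\opt$ grows no faster than $4\log_2n$
for every distribution, in each of their four models. Here we ask how far a
logarithmic bound can really be extended.

For a non-uniform distribution there are two ways to charge for a binary
search. One can count the comparisons it makes, as in \cite[Section 1.2]{MS}.
We call these the \emph{exact costs}. Martin and Shankar point out
\cite[Example 5.1]{MS} that the answer may then depend on where the popular
books stand, and for that reason their discussion of non-uniform distributions
charges every book the average cost instead. We work with exact costs
throughout, and make no claim about the averaged version of their prediction.

With exact costs, the prediction is correct up to a constant factor for
numbered shelves, and it fails by a power of $n$ for unnumbered shelves. On
unnumbered shelves the remaining books close up whenever one is removed. With
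$m$ books out, a typical book has moved about $\sqrt m$ places relative to the
positions which the search examines first. So put the more popular books about
$\sqrt m$ places away from those positions. In a tidy room they are almost
never found early, but in a messy room they sometimes are. This saves on the
order of $1/\sqrt m$ comparisons per search, while the pile costs on the order
of $m^2/n$. The two balance at $m=n^{2/5}$. We prove that this order is
attained, and that no distribution exceeds it.

We know of no earlier bounds on $m_\opt$ for exact costs and general
distributions. The average cost of binary search is classical
\cite[Section 6.2.1]{Kn}, but we need finer information about how the cost
varies along the shelf. We get it from recurrences which split at the middle,
a subject treated in general by Hwang, Janson and Tsai \cite{HJT}. When $n+1$
is a power of $2$, the sums involved are essentially the binary digit sums
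studied by Delange \cite{De}. There is also much work on adapting the search
itself to the distribution (see, e.g., \cite{DIL}). In our problem the search
algorithm is fixed, and only the time of cleanup is chosen.

Section \ref{setup-sec} sets up the problem and states the results. In Section
\ref{cost-sec} we analyze the costs and dispose of numbered shelves. The
examples are constructed in Section \ref{lower-sec}, and Section
\ref{upper-sec} shows that they are best possible. Appendix \ref{app} lists
the notation.

\section{General Setup}\label{setup-sec}

\subsection{The Statement of the Problem}\hfill

Let $n\ge2$, and let $\mu$ be a probability measure on
$\mathbf X=\{1,\dots,n\}$ giving every object positive mass. Initially all
objects are in a sorted list. Objects are selected independently according to
$\mu$. Each selected object is searched for and, if it is in the list, moved
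to the pile. Let $\ell$ be the number of selections made when the pile first
has $m$ objects. At that time the pile is returned to the list. As in
\cite{MS}, put
\[
F(m)=E\left[\frac{\text{total search cost}+\text{cleanup cost}}{\ell}\right],
\]
and let $m_\opt(\mu)$ be the least $m\in\{1,\dots,n\}$ minimizing $F(m)$.

We write $L=\lceil\log_2(n+1)\rceil$. The letters $c$ and $C$ denote positive
absolute constants, which may change from one occurrence to the next. The
constants implied by $O$ and $\asymp$ are also absolute.

\subsection{Models and Cost Functions}\label{model-sec}\hfill

A binary search on $N-1$ objects starts with the interval of ranks $(0,N)$.
While the current interval $(y,z)$ has $z-y\ge2$, it makes a three-way
comparison with the object of rank $\lfloor(y+z)/2\rfloor$, and then either
stops or passes to the appropriate half. For $1\le r<N$, let $d_N(r)$ be the
number of comparisons used to find the object of rank $r$. For $1\le r\le N$,
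let $e_N(r)$ be the number used in a failed search for an object which belongs
between ranks $r-1$ and $r$. Both are at most $L$ when $N\le n+1$.

The four models of \cite{MS} are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & unnumbered shelves & numbered shelves\\ \hline
no memory & $\cM_1$ & $\cM_2$\\
complete memory & $\cM_3$ & $\cM_4$
\end{tabular}
\end{center}
With numbered shelves, it costs $d_{n+1}(x)$ to find $x$ in the list and the
same to return it. With unnumbered shelves, one searches only the objects
currently in the list. For a set $P$ of $j$ objects, put
\[
V_P(x)=x-|P\cap[1,x)|.
\]
If $x\notin P$, this is the rank of $x$ in $\mathbf X\setminus P$. Thus
finding $x$ when the pile is $P$ costs $d_{n+1-j}(V_P(x))$, and returning $x$
when the rest of the pile is $P$ costs $e_{n-j}(V_P(x))$. As in \cite{MS}, the
objects are returned in uniformly random order.

The pile is unordered and is scanned in random order, so we charge $(j+1)/2$
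for finding an object in a pile of size $j$. In the models with no memory,
each pile search is preceded by an unsuccessful list search. All we use about
that search is that its cost lies between $0$ and $L$.

\subsection{Overview}\hfill

All three theorems refer to the exact costs just defined.

\begin{main}\label{main1}
In the models $\cM_1$ and $\cM_3$,
\[
\max_\mu m_\opt(\mu)\asymp n^{2/5}.
\]
In the models $\cM_2$ and $\cM_4$, we have $m_\opt(\mu)\le C\log n$ for every
$\mu$.
\end{main}

Call $\mu$ \emph{$\eps$-uniform} if $|n\mu(x)-1|\le\eps$ for all $x$. The next
result shows that a logarithmic bound holds for all $\eps$-uniform
distributions if and only if $\eps=O((\log n)^{5/2}/n)$.

\begin{main}\label{main2}
Consider $\cM_1$ or $\cM_3$, and let $0\le\eps\le1$. Every $\eps$-uniform
$\mu$ satisfies
\[
m_\opt(\mu)\le C\bigl(\log n+(\eps n)^{2/5}\bigr).
\]
If $\eps\ge C(\log n)^{5/2}/n$, then some $\eps$-uniform $\mu$ satisfies
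$m_\opt(\mu)\ge c(\eps n)^{2/5}$.
\end{main}

Suppose you refuse to let the pile grow beyond $M$ objects. The most this can
cost you per search is
\[
\Loss(n,M)=\sup_\mu\Bigl(\min_{m\le M}F(m)-\min_{m\le n}F(m)\Bigr).
\]

\begin{main}\label{main3}
Consider $\cM_1$ or $\cM_3$, and let $M$ be an integer with
$1\le M\le cn^{2/5}$. Then
\[
\Loss(n,M)\ge c\,\frac{\log(n/M^{5/2})}{\sqrt M}.
\]
If also $M\ge C\log n\,(\log\log n)^2$, then
$\Loss(n,M)\asymp\log(n/M^{5/2})/\sqrt M$.
\end{main}

In particular, for large $n$, cleaning up by the time $4\log_2n$ objects are
out can waste at least $c\sqrt{\log n}$ comparisons per search.

\section{Expectation costs}\label{cost-sec}

\subsection{Binary search costs}\label{bs-sec}\hfill

Set $d_N(N)=0$, and extend $d_N$ and $e_N$ to $\mathbb Z$ with period $N$. Let
$g$ stand for either $d$ or $e$, and let a bar denote the mean over a period.
For $N\ge2$ put $N'=\lfloor N/2\rfloor$ and $N''=\lceil N/2\rceil$. The
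sequence $g_N(1),\dots,g_N(N)$ is the concatenation of $1+g_{N'}$ and
$1+g_{N''}$, except that for $g=d$ the last entry is lowered by $1$. This
gives the familiar averages
\[
\bar e_N=k+2-\frac{2^{k+1}}N,\qquad \bar d_N=\bar e_N-1+\frac1N
\qquad(2^k\le N\le2^{k+1}),
\]
and hence
\begin{equation}\label{mean-diff}
0\le\bar g_{N+1}-\bar g_N\le2/N.
\end{equation}

If $2^a\le N$, halving $a$ times divides $(0,N]$ into $2^a$ \emph{blocks of
level $a$}. Each has length $\lfloor N/2^a\rfloor$ or $\lceil N/2^a\rceil$,
and their right endpoints are exactly the $r$ with $d_N(r)\le a$. Writing
$t_+=\max(t,0)$, we get
\begin{equation}\label{spike-sum}
\sum_{r=1}^N(a-d_N(r))_+=\sum_{h=1}^a2^{a-h}<2^a.
\end{equation}

Define the partial sums
\[
G_N(r)=\sum_{i=1}^r(g_N(i)-\bar g_N),\qquad
H_N(r)=\sum_{i=1}^r(G_N(i)-\bar G_N).
\]
These vanish at $r=0$ and $r=N$, and we extend them periodically too.

\begin{lemma}\label{sums-lem}
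We have $|G_N|\le C\log(2N)$, $|\bar G_{N+1}-\bar G_N|\le C$ and
$|H_N|\le CN$.
\end{lemma}

\begin{proof}
By the recursion and \eqref{mean-diff}, both $1+\bar g_{N'}$ and
$1+\bar g_{N''}$ equal $\bar g_N+O(1/N)$. So $G_N$ differs by $O(1)$ from the
concatenation of $G_{N'}$ and $G_{N''}$, which gives the first bound. Taking
means,
\[
\bar G_N=\frac{N'}N\bar G_{N'}+\frac{N''}N\bar G_{N''}+O(1).
\]
Put $\delta_N=|\bar G_{N+1}-\bar G_N|$. Since $(q+1)/(2q+1)\le2/3$ for
$q\ge1$, both $\delta_{2q}$ and $\delta_{2q+1}$ are at most
$\frac23\delta_q+O(1)$. Thus $\delta_N$ is bounded. It follows that
$\bar G_{N'}$ and $\bar G_{N''}$ equal $\bar G_N+O(1)$. Hence $H_N$ differs by
$O(N)$ from the concatenation of $H_{N'}$ and $H_{N''}$, and iterating gives
the last bound.
\end{proof}

For finitely supported $f\colon\mathbb Z\to\mathbb R$, write
$\nabla f(r)=f(r)-f(r-1)$ and
\[
\|f\|_{(W)}=W^{-1}\|f\|_1+\|\nabla f\|_1+W\|\nabla^2f\|_1.
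\]
The next lemma says that a smooth average of search costs differs from the
overall mean mainly through the positions examined early. A single summation
by parts would lose a logarithm here, so we use two.

\begin{lemma}\label{smooth-lem}
Let $a\ge0$ and $W=N/2^a\ge1$. Then
\begin{align*}
\sum_rf(r)(e_N(r)-\bar e_N)&=O(\|f\|_{(W)}),\\
\sum_rf(r)(d_N(r)-\bar d_N)&=-\sum_rf(r)(a-d_N(r))_++O(\|f\|_{(W)}).
\end{align*}
\end{lemma}

\begin{proof}
Let $g^*=e_N$ in the first case, and $g^*=d_N+(a-d_N)_+$ in the second. On a
block $(y,y+q]$ of level $a$ we have $g^*(y+r)=a+g_q(r)$. By
\eqref{spike-sum}, the mean of $g^*$ is $\bar g_N+O(1/W)$. It is also a
weighted average of the block means $a+\bar g_q$, which differ from each other
by $O(1/W)$. So every block mean is $\bar g_N+O(1/W)$.

Define $N$-periodic functions $G$ and $H$ by $G(y+r)=G_q(r)$ and
$H(y+r)=H_q(r)$ on each block. They vanish at the block endpoints. With Lemma
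\ref{sums-lem}, we obtain
\[
g^*-\bar g_N=\nabla G+O(1/W),\qquad
G=\nabla H+\bar G_{\lfloor W\rfloor}+O(1),\qquad H=O(W).
\]
Now sum by parts twice. The constant $\bar G_{\lfloor W\rfloor}$ contributes
nothing, as $\sum_r\nabla f(r)=0$. The remaining terms give
$\sum_rf(r)(g^*(r)-\bar g_N)=O(\|f\|_{(W)})$.
\end{proof}

We also need to know how the endpoints move when the list shrinks. For
$Q=2^k\le N$, denote the endpoints of level $k$ by
$0=y_N(0)<y_N(1/Q)<\dots<y_N(1)=N$.

\begin{lemma}\label{drift-lem}
For $\theta\in\{0,1/Q,\dots,1\}$ and $0\le j\le N-Q$,
\[
|y_N(\theta)-\theta N|\le k/2\qquad\text{and}\qquad
y_N(\theta)-y_{N-j}(\theta)=\theta j+O(\sqrt j).
\]
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. We have
$y_N(\theta)=y_{N'}(2\theta)$ for $\theta\le\frac12$, and
$y_N(\theta)=N'+y_{N''}(2\theta-1)$ for $\theta\ge\frac12$. If $t=t'+t''$ and
$|t'-t''|\le1$, then in these two respective cases $2\theta t'$ and
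$t'+(2\theta-1)t''$ are within $\frac12$ of $\theta t$. Taking $t=N$ gives the
first claim.

Replacing $N$ by $N-j$ lowers $N'$ and $N''$ by $\lfloor j/2\rfloor$ and
$\lceil j/2\rceil$ in some order. For $j=1$, induction shows that
$y_N(\theta)-y_{N-1}(\theta)\in\{0,1\}$. For $j\ge2$, induction with $t=j$
then bounds the error in the second claim by $1+\frac12\lceil\log_2j\rceil$.
\end{proof}

\subsection{Expected pile search cost}\label{pile-sec}\hfill

Let $Z_1,\dots,Z_m$ be the distinct objects selected, in order of appearance,
and put $q_j=\mu\{Z_1,\dots,Z_j\}$. Let $\tau_j$ be the number of pile
searches made while the pile has size $j$, so that
$\ell=m+\tau_1+\dots+\tau_{m-1}$. The sequential searches contribute
\[
\Pi(m)=\sum_{j=1}^{m-1}\frac{j+1}2E\left[\frac{\tau_j}\ell\right]
\]
to $F(m)$. We measure the frequency of repeated selections by
\[
\rho=\rho_m=\sum_x\mu(x)\min(1,m\mu(x)),\qquad K=K_m=\frac{4n\rho_m}m.
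\]
Note that $\rho_m$ is nondecreasing in $m$. The objects with
$\mu(x)\ge1/(2n)$ have total mass at least $\frac12$, so $\rho\ge m/(4n)$,
i.e., $K\ge1$. In particular $\rho\le\frac18$ implies $m\le n/2$.

\begin{lemma}\label{pile-lem}
We always have $\Pi(m)\ge(m-1)\rho/32$. If $\rho\le\frac18$, then
\[
E[q_m]\le6\rho,\qquad E[\ell-m]\le20m\rho,\qquad\Pi(m)\le10m\rho.
\]
\end{lemma}

\begin{proof}
Given $Z_1,\dots,Z_m$, the $\tau_j$ are independent with
$\Pr(\tau_j=k)=(1-q_j)q_j^k$. If $i<j$ and $u<v$, then
$(\tau_i,\tau_j)=(u,v)$ is at least as likely as $(v,u)$, and gives the same
$\ell$. So $E[\tau_j/\ell]$ is nondecreasing in $j$, and Chebyshev's sum
inequality gives $\Pi(m)\ge\frac m4E[(\ell-m)/\ell]$. Let $R$ be the number of
repeats among the first $m$ selections. Then
$(\ell-m)/\ell\ge R/(m+R)\ge R/(2m)$, and
\[
E[R]=\sum_{t=0}^{m-1}\sum_x\mu(x)\bigl(1-(1-\mu(x))^t\bigr)
\ge\sum_{t=0}^{m-1}\frac t{2m}\rho=\frac{(m-1)\rho}4.
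\]
This proves the first claim.

For the others, let the selections continue indefinitely. The set of the first
$2m$ selections has expected mass at most $2\rho$, so the expected number of
repeats among them is at most $4m\rho$. By Markov's inequality
$\Pr(\ell>2m)\le4\rho$, whence $E[q_m]\le6\rho$. Considering disjoint runs of
$2m$ selections, we get $\Pr(\ell>2mk)\le(4\rho)^k$. Thus
\[
E[\ell-m]\le4m\rho+2m\sum_{k\ge1}(4\rho)^k\le20m\rho.
\]
Finally, $\Pi(m)\le\frac12E[\ell-m]$.
\end{proof}

Since $\Pi(m)\le F(m)$ and $F(1)\le2L$, the lemma shows that in all four
models
\begin{equation}\label{apriori}
m=m_\opt(\mu)>512L\quad\Longrightarrow\quad\rho_m\le\tfrac18.
\end{equation}

\subsection{Expected list search and cleanup costs}\label{list-sec}\hfill

Let $T\le2mL$ be the total cost of finding $Z_1,\dots,Z_m$ in the list and
returning them. If $\rho\le\frac18$, Lemma \ref{pile-lem} gives
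\begin{equation}\label{FT}
F(m)=\Pi(m)+\frac{E[T]}m+O(L\rho).
\end{equation}
Indeed, replacing $T/\ell$ by $T/m$ and ignoring the list searches which
precede pile searches changes the cost per search by $O(L(\ell-m)/m)$.

It is convenient to generate the $Z_i$ from $m$ independent \emph{streams} of
independent $\mu$-distributed objects. Take $Z_i$ to be the first term of the
$i$-th stream which is not among $Z_1,\dots,Z_{i-1}$. Let $U_i$ be the first
term of that stream. Then
\begin{equation}\label{stream}
\Pr(Z_i\ne U_i\mid Z_1,\dots,Z_{i-1})=q_{i-1}.
\end{equation}

\begin{prop}\label{numbered-prop}
In $\cM_2$ and $\cM_4$ we have $m_\opt(\mu)\le CL$ for every $\mu$.
\end{prop}

\begin{proof}
Let $m=m_\opt(\mu)$. By \eqref{apriori} we may assume $\rho\le\frac18$. Here
$T=2\sum_id_{n+1}(Z_i)$ and $F(1)=2E[d_{n+1}(U_1)]$. So \eqref{FT},
\eqref{stream} and Lemma \ref{pile-lem} give
\[
0\ge F(m)-F(1)\ge(m-1)\rho/32-CL\rho.\qedhere
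\]
\end{proof}

From now on the shelves are unnumbered. Put
\[
\gamma_j^d=d_{n+1-j}-\bar d_{n+1-j},\qquad
\gamma_j^e=e_{n-j}-\bar e_{n-j},\qquad F_0=\bar d_{n+1}+\bar e_n.
\]
For a set $P$ of $j$ objects and $g\in\{d,e\}$, put
\[
\Phi^g(P)=\sum_{x\notin P}\mu(x)\gamma_j^g(V_P(x)).
\]
As $V_P$ maps $\mathbf X\setminus P$ bijectively onto $\{1,\dots,n-j\}$, we
have
\begin{equation}\label{centered}
\sum_{x\notin P}\gamma_j^g(V_P(x))=O(L).
\end{equation}
By a \emph{$j$-sample} we mean a random set $Z_J=\{Z_i:i\in J\}$, where $J$ is
a fixed $j$-element subset of $\{1,\dots,m\}$.

\begin{lemma}\label{reduce-lem}
If $\rho\le\frac18$, then
\[
F(m)=F_0+\Pi(m)+\frac1m\sum_{j=0}^{m-1}(D_j^d+D_j^e)+O(L\rho),
\]
where $D_j^g$ is a weighted average of the numbers $E[\Phi^g(P)]$ over
$j$-samples $P$.
\end{lemma}

\begin{proof}
Choose the order of cleanup by an independent uniform permutation of the
indices $1,\dots,m$. For each $j<m$, one object is found, and one is returned,
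while exactly $j$ others are in the pile. By \eqref{mean-diff},
$\bar d_{n+1-j}+\bar e_{n-j}=F_0+O(m/n)=F_0+O(\rho)$. After subtracting these
means, the two expected costs are averages of terms
$E[\gamma_j^g(V_{Z_J}(Z_t))]$ with $|J|=j$ and $t\notin J$.

Fix such a term. Construct $(Z_i')_{i\ne t}$ from the same streams, skipping
stream $t$. This sequence is distributed as $(Z_1,\dots,Z_{m-1})$ and is
independent of $U_t$. With probability at least $1-6\rho$ it does not contain
$U_t$. In that case, induction on $i$ shows that $Z_t=U_t$ and $Z_i=Z_i'$ for
$i\ne t$. So our term is $E[\Phi^g(Z_J')]+O(L\rho)$, and $Z_J'$ has the
distribution of a $j$-sample. Now apply \eqref{FT}.
\end{proof}

\section{A lower bound}\label{lower-sec}

Fix a smooth function $\beta\colon\mathbb R\to[0,1]$ which vanishes outside
$[1,4]$ and equals $1$ on $[2,3]$. Our distribution depends on integers $a$
and $A\ge4$ and a real number $0<\lambda\le\frac12$. Put
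\[
w=n/2^a,\qquad Q=2^{a-A},\qquad\kappa=1+\lambda2^A\le2^A,
\]
and assume that $w\ge10$ and $2^Aw^5\le n$. Then $Q=n/(2^Aw)\ge w^4$.

Let $z_i=y_{n+1}(i/Q)$ be the endpoints of level $a-A$ for the full list. We
place a bump a little to the right of each:
\begin{equation}\label{mu-def}
\phi(x)=\sum_{i=0}^{Q-1}\beta\left(\frac{x-z_i}w\right),\qquad
\mu(x)=\frac{1-\lambda}n+\lambda\frac{\phi(x)}{\|\phi\|_1}.
\end{equation}
The bumps have disjoint supports in $\mathbf X$ and equal sums, and
$\|\phi\|_1\asymp Qw=n/2^A$. Hence
\begin{equation}\label{mu-unif}
|n\mu(x)-1|\le C\lambda2^A.
\end{equation}

\begin{prop}\label{lower-prop}
There are absolute constants $A_0,w_0,c_0>0$ with the following property. If
$A\ge A_0$, $w\ge w_0$ and $2^Aw^5\le n$, then for the distribution
\eqref{mu-def} and all $m\le c_0w^2$,
\[
F(m)-F(\lfloor w^2\rfloor)\ge
c\,\frac{\lambda A}w-C\,\frac{\kappa w^2(w^2+L)}n.
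\]
\end{prop}

\begin{proof}
For every $m\le w^2$, \eqref{mu-unif} gives
\begin{equation}\label{rho-small}
\rho_m\le C\kappa w^2/n\le Cw^{-3}.
\end{equation}
So Lemma \ref{reduce-lem} applies once $w_0$ is large.

\medskip\noindent\emph{Step 1: a fixed pile.}
Let $P$ be any set of $j<w^2$ objects. List $\mathbb Z\setminus P$ in
increasing order as $(x_r)$, with $x_0=0$, and put $f(r)=\phi(x_r)$. Then $f$
is supported in $[1,n-j]$, with $\|f\|_1=O(Qw)$ and
$\|\nabla f\|_1\le\|\nabla\phi\|_1=O(Q)$.

If $x_{r+1}-x_{r-1}=2$, the second difference of $f$ centered at $r$ is a
second difference of $\phi$. These contribute $O(Q/w)$ to $\|\nabla^2f\|_1$.
Any other second difference is $O((x_{r+1}-x_{r-1}-2)/w)$, and
$\sum_r(x_{r+1}-x_{r-1}-2)=2j\le2Q$. Thus $\|\nabla^2f\|_1=O(Q/w)$.

Both $(n-j)/2^a$ and $(n+1-j)/2^a$ are within $1$ of $w$, so the error terms
in Lemma \ref{smooth-lem} are $O(Q)$. Put $N=n+1-j$ and
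\[
\Sigma(P)=\sum_rf(r)(a-d_N(r))_+\ge0.
\]
Using \eqref{centered} for the constant part of $\mu$, we obtain
\begin{equation}\label{Phi-example}
\Phi^d(P)=\frac\lambda{\|\phi\|_1}\bigl(-\Sigma(P)+O(Q)\bigr)+O(L/n),\qquad
\Phi^e(P)=\frac\lambda{\|\phi\|_1}O(Q)+O(L/n).
\end{equation}

\medskip\noindent\emph{Step 2: a single bump.}
For $0\le i<Q$, put
\[
\Sigma_i=\sum_{x\notin P}\beta\left(\frac{x-z_i}w\right)
\min\bigl(A,(a-d_N(V_P(x)))_+\bigr).
\]
By \eqref{spike-sum} at level $a-A$,
\[
\sum_i\Sigma_i\le\Sigma(P)\le\sum_i\Sigma_i+Q.
\]
The ranks of the objects in one bump lie in an interval of length $3w$, which
contains $O(1)$ endpoints of level $a$. So $\Sigma_i=O(A)$ always.

Let $y_i=y_N(i/Q)$ and $\xi_i=|P\cap[1,z_i]|-(z_i-y_i)$. Suppose that $P$
misses $(z_i,z_i+4w]$. Then $V_P(z_i+t)=y_i+t-\xi_i$ for integers
$1\le t\le4w$, which has two consequences.
\begin{enumerate}
\item[(i)] If $2w\le\xi_i\le3w$, then $\Sigma_i\ge A$. Indeed, the object
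$z_i+\xi_i$ lies where the bump equals $1$. Its rank is $y_i$, and
$d_N(y_i)\le a-A$.
\item[(ii)] If $|\xi_i|\le w/2$, then $\Sigma_i=O(1)$. Indeed, all ranks in
the bump lie in $[y_i+w/2,y_i+9w/2]$. This interval is strictly between $y_i$
and the next endpoint of level $a-3$, so $a-d_N\le2$ on it.
\end{enumerate}

\medskip\noindent\emph{Step 3: a random pile.}
Now let $P=Z_J$ be a $j$-sample, where $j<m\le w^2$. By \eqref{stream} and
\eqref{rho-small}, $Z_t=U_t$ for all $t\in J$ except with probability
$O(j\rho)=O(1/w)$. The probability that one of these $U_t$ lies in
$(z_i,z_i+4w]$ is $O(j/Q)=O(1/w)$. So for each $i$, outside an event of
probability $O(1/w)$, both (i) and (ii) apply and
\[
\xi_i=B_i-(z_i-y_i),\qquad\text{where }B_i=\#\{t\in J:U_t\le z_i\}.
\]
Here $B_i$ is binomial with $j$ trials and success probability
$(1-\lambda)z_i/n+\lambda i/Q$. By Lemma \ref{drift-lem}, this probability is
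$i/Q+O(L/n)$, and $z_i-y_i=ij/Q+O(\sqrt j)$. As $j\le n^{2/5}$, it follows
that
\[
z_i-y_i=E[B_i]+O(\sqrt j+1).
\]
Chebyshev's inequality now gives $\Pr(|\xi_i|>w/2)=O(j/w^2+1/w)$, so by (ii),
\begin{equation}\label{early}
E[\Sigma(P)]\le CQ\bigl(1+A(j/w^2+1/w)\bigr).
\end{equation}

On the other hand, suppose $j\ge w^2/3$ and $Q/4\le i\le3Q/4$. Then $B_i$ has
standard deviation $\asymp w$. The condition in (i) asks that $B_i$ lie in a
fixed interval of length $w$ at distance $O(w)$ from its mean. By the normal
approximation to the binomial distribution, this has probability at least $c$
when $w_0$ is large. So there is an absolute $c_1>0$ such that
\begin{equation}\label{late}
E[\Sigma(P)]\ge c_1AQ\qquad(j\ge w^2/3).
\end{equation}

At least half of the $j<\lfloor w^2\rfloor$ satisfy $j\ge w^2/3$. Apply Lemma
\ref{reduce-lem} to $m\le c_0w^2$ and to $\lfloor w^2\rfloor$. By
\eqref{Phi-example}--\eqref{late} and Lemma \ref{pile-lem},
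\[
F(m)-F(\lfloor w^2\rfloor)\ge
\frac{\lambda Q}{\|\phi\|_1}
\left(\frac{c_1A}2-C-CA\Bigl(c_0+\frac1w\Bigr)\right)
-C(w^2+L)\rho_{\lfloor w^2\rfloor}.
\]
For $c_0$ small and $A_0,w_0$ large, the expression in the large parentheses
is at least $c_1A/4$. Now use \eqref{rho-small}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{main1} and
\ref{main2}]
Fix a constant integer $A\ge\max(4,A_0)$. Take $\lambda=c\eps$, with $c$ so
small that $\mu$ is $\eps$-uniform by \eqref{mu-unif}. Then $\kappa=O(1)$. For
a small constant $\delta>0$, choose $a$ so that
\[
\tfrac12\delta(\eps n)^{1/5}<w\le\delta(\eps n)^{1/5}.
\]
Then $2^Aw^5\le n$. If $\eps n\ge C(\log n)^{5/2}$ with $C$ large in terms of
$\delta$, we also have $w\ge w_0$ and $w^2\ge L$. The right side in
Proposition \ref{lower-prop} is then at least $c\eps/w-Cw^4/n$, with constants
independent of $\delta$. This is positive for small $\delta$. Hence
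$m_\opt(\mu)>c_0w^2\ge c(\eps n)^{2/5}$.

For Theorem \ref{main1}, take $\eps=1$. The bound is trivial for bounded $n$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main3}]
For a large constant $C_0$, choose $a$ so that $C_0\sqrt M\le w<2C_0\sqrt M$.
Then $w\ge w_0$ and $M\le c_0w^2$. Take $\lambda=\frac12$ and
\[
A=\lfloor\log_2(n/w^5)\rfloor=\log_2(n/M^{5/2})+O(1).
\]
This exceeds any given constant if $M\le cn^{2/5}$ with $c$ small. We have
$\kappa\le n/w^5$ and $L\le A+5\log_2w+2$. So for all $m\le M$, Proposition
\ref{lower-prop} gives
\[
F(m)-F(\lfloor w^2\rfloor)\ge\frac1w\left(cA-C-\frac{CA}{w^2}\right).
\]
As $A$ and $w$ are large, this is at least a constant multiple of $A/w$.
\end{proof}

\section{An upper bound}\label{upper-sec}

In this section either $0\le\eps<1$ and $\mu$ is $\eps$-uniform, or $\eps=1$
and $\mu$ is arbitrary. Put
\[
\Lambda(m)=L\bigl(1+\eps\log^2(2m)\bigr).
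\]
We first show that the random shifts in rank wash out most of the effect of
any arrangement of the popular objects.

\begin{prop}\label{upper-prop}
If $\rho_m\le\frac18$, then
\[
|F(m)-F_0-\Pi(m)|\le C\Lambda(m)\rho_m+C\eps\,\frac{\log(2K_m)}{\sqrt m}.
\]
\end{prop}

\begin{proof}
Let $P=Z_J$ be a $j$-sample with $j<m$. Let $\gamma=\gamma_j^g$, and let
$N\in\{n-j,n+1-j\}$ be the corresponding period. Put $\mu_*=\min(\mu,1/m)$, so
that
\[
\sum_x(\mu(x)-\mu_*(x))\le\rho,\qquad
\sum_x\mu_*(x)^2\le\frac\rho m=\frac K{4n}.
\]
In the definition of $\Phi^g$, replace $\mu$ by $\mu-1/n$ if
$\eps\le\frac12$, and by $\mu_*$ otherwise. By \eqref{centered} and the last
display, the error is $O(L\rho)$. In both cases the new weights are at most
$2\eps\mu_*$ in absolute value. Including the terms with $x\in P$ changes the
expectation by a further $O(L\rho)$, since $E[\mu(P)]\le6\rho$. So by Lemma
\ref{reduce-lem} it suffices to prove
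\begin{equation}\label{goal}
\sum_x\mu_*(x)\bigl|E[\gamma(V_P(x))]\bigr|
\le CL\rho\log^2(2m)+C\,\frac{\log(2K)}{\sqrt{j+1}}.
\end{equation}

We use two preliminary estimates. Let $u_x=\mu\{y:y<x\}$ and
$v_x=u_x(1-u_x)$. If $v_x\le v$, then $u_x\le2v$ or $1-u_x\le2v$, and such $x$
have total $\mu_*$-mass at most $4v+1/m$. Hence
\begin{equation}\label{edge}
\mu_*\{x:1+sv_x\le W^2\}\le\frac{9W^2}{s+1}\qquad(0\le s<m,\ W\ge1).
\end{equation}
Next, let $p_s$ be the binomial probability function with $s$ trials and
success probability $u_x$. Then
\begin{equation}\label{binom}
\|\nabla p_s\|_1\le\frac C{\sqrt{1+sv_x}},\qquad
\|\nabla^2p_s\|_1\le\frac C{1+sv_x}.
\end{equation}
The first is the standard bound for $\max p_s$, as
$\|\nabla p_s\|_1=2\max p_s$ by unimodality. The second follows because
$\nabla^2p_s$ is the convolution of $\nabla p_{\lfloor s/2\rfloor}$ and
$\nabla p_{\lceil s/2\rceil}$.

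\medskip\noindent\emph{Step 1: passing to independent selections.}
We replace one object at a time, as in Lindeberg's proof of the central limit
theorem. Fix $x$, and put $\psi_s(r)=\sum_kp_s(k)\gamma(r-k)$. Since
$\gamma=\nabla G_N$, Lemma \ref{sums-lem} and \eqref{binom} give
\[
\|\nabla\psi_s\|_\infty\le\frac{CL}{1+sv_x}.
\]
Write $J=\{i_1<\dots<i_j\}$, and let $I_k$ be the number of
$Z_{i_1},\dots,Z_{i_k}$ which are less than $x$. By \eqref{stream}, the
probability that $Z_{i_k}<x$, given all earlier $Z_i$, is within $q_{i_k-1}$
of $u_x$. Also $\psi_{s+1}(r)=(1-u_x)\psi_s(r)+u_x\psi_s(r-1)$. Therefore
\[
\bigl|E[\psi_{j-k}(x-I_k)]-E[\psi_{j-k+1}(x-I_{k-1})]\bigr|
\le6\rho\|\nabla\psi_{j-k}\|_\infty.
\]
Put $V(x)=x-\#\{i\in J:U_i<x\}$. Summing over $1\le k\le j$ gives
\[
\bigl|E[\gamma(V_P(x))]-E[\gamma(V(x))]\bigr|
\le CL\rho\sum_{s=0}^{j-1}\frac1{1+sv_x}.
\]
Splitting the values of $1+sv_x$ into dyadic ranges and using \eqref{edge}, we
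find that $\sum_x\mu_*(x)/(1+sv_x)\le C\log(2m)/(s+1)$. So replacing $V_P$ by
$V$ changes the left side of \eqref{goal} by $O(L\rho\log^2(2m))$.

\medskip\noindent\emph{Step 2: smoothing.}
For each $x$, choose the integer $a\ge0$ for which $W=N/2^a$ satisfies
\[
\sqrt{1+jv_x}\le W<2\sqrt{1+jv_x}.
\]
This is possible as $N\ge j+1$. Let $\mathbf X_a$ be the set of $x$ giving a
particular $a$. The values of $W$ which occur lie in a geometric progression
of ratio $2$ and are less than $2\sqrt{j+1}$. By \eqref{edge},
$\mu_*(\mathbf X_a)\le9W^2/(j+1)$.

For $x\in\mathbf X_a$, the probability function $f_x$ of $V(x)$ has
$\|f_x\|_{(W)}\le C/W$ by \eqref{binom}. Lemma \ref{smooth-lem} gives
\begin{equation}\label{two-terms}
\bigl|E[\gamma(V(x))]\bigr|\le\frac CW+E\bigl[(a-d_N(V(x)))_+\bigr],
\end{equation}
where the last term is needed only for $g=d$. The terms $C/W$ contribute at
most $\sum_WCW/(j+1)\le C/\sqrt{j+1}$ to \eqref{goal}.

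\medskip\noindent\emph{Step 3: the positions examined early.}
It remains to sum the last term of \eqref{two-terms}, with $N=n+1-j$. We first
check that $V$ is nearly injective. We have $V(1)=1$ and $V(n+1)=n+1-j$.
Moreover $V(x+1)-V(x)\le1$, with equality exactly when $x$ is not in the set
$U_J=\{U_i:i\in J\}$. So for each $1\le r\le n-j$ there is a first $x$ with
$V(x)=r$ and $V(x+1)=r+1$. Let $\mathcal E$ consist of the $j$ objects not
obtained in this way. Then $V$ maps $\mathbf X\setminus\mathcal E$ bijectively
onto $\{1,\dots,n-j\}$, and $\mathcal E\supset U_J$. Consequently
\[
E[\mu_*(\mathcal E)]\le E[\mu(U_J)]+\frac1mE\bigl[j-|U_J|\bigr]\le2\rho.
\]
Thus the events $x\in\mathcal E$ contribute $O(L\rho)$ to \eqref{goal}.

For $x\in\mathbf X_a$, what remains of the last term of \eqref{two-terms} is
$\sum_{h=1}^a\pi_h(x)$, where
\[
\pi_h(x)=\Pr\bigl(x\notin\mathcal E,\ d_N(V(x))\le a-h\bigr).
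\]
By injectivity, $\sum_{x\in\mathbf X_a}\pi_h(x)\le2^{a-h}=2^{-h}N/W$. Also,
comparing the value of $f_x$ at the right endpoint of each block of level $a$
with its mean on that block,
\[
\pi_h(x)\le\Pr\bigl(d_N(V(x))\le a\bigr)
\le\frac1{\lfloor W\rfloor}+\|\nabla f_x\|_1\le\frac CW.
\]
Hence $\sum_{x\in\mathbf X_a}\pi_h(x)^2\le C2^{-h}n/W^2$. Using either the
bound on $\mu_*(\mathbf X_a)$ or the Cauchy--Schwarz inequality, we get
\[
\sum_{x\in\mathbf X_a}\mu_*(x)\pi_h(x)
\le C\min\left(\frac W{j+1},\frac{\sqrt{K2^{-h}}}W\right).
\]
The sum of the right side over $h\ge1$ is at most
\[
\frac{CW}{j+1}\log\frac{8K(j+1)}{W^2}.
\]
Summing this over $W<2\sqrt{j+1}$ gives $O(\log(2K)/\sqrt{j+1})$, which proves
\eqref{goal}.
\end{proof}

By concentrating the distribution one can increase $K$, and with it the
possible saving on list searches. However, the saving is only logarithmic in
$K$, while the pile cost is linear in $K$. The next lemma makes this
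comparison.

\begin{lemma}\label{compare-lem}
There is an absolute constant $C_1$ such that the following holds. Suppose $M$
is an integer with $C_1\Lambda(M)\le M\le m_\opt(\mu)$, and put
$m'=\lceil M/2000\rceil$. Then for some $t\ge1$,
\[
0\le F(m')-F(m_\opt(\mu))\le
C\eps\,\frac{\log(2t)}{\sqrt M}-\frac{M^2t}{400n}.
\]
\end{lemma}

\begin{proof}
Take $C_1\ge2000$. Let $m=m_\opt(\mu)$ and $t=4nm\rho_m/M^2$. By
\eqref{apriori}, $\rho_{m'}\le\rho_m\le\frac18$, so Proposition
\ref{upper-prop} applies to both $m$ and $m'$. Since $m'\le m/1000$, Lemma
\ref{pile-lem} gives
\[
\Pi(m)-\Pi(m')\ge\frac{m\rho_m}{33}-\frac{m\rho_m}{100}\ge\frac{m\rho_m}{50}.
\]
The function $\Lambda(s)/s$ decreases for $s\ge4$, so
$\Lambda(m')\le\Lambda(m)\le m/C_1$. For $C_1$ large, the two error terms
involving $\Lambda$ therefore total at most $m\rho_m/100$. Finally,
$1\le K_m\le t$, $K_{m'}\le2000t$ and $m\rho_m/100=M^2t/(400n)$.
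\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main1} and
\ref{main2}]
Numbered shelves were treated in Proposition \ref{numbered-prop}. For
unnumbered shelves, let $M=\lceil C_2(L+(\eps n)^{2/5})\rceil$ for a large
constant $C_2$, and suppose that $m_\opt(\mu)\ge M$. Then $M\le n$, so
\[
\Lambda(M)\le C(L+\eps L^3)\le C\bigl(L+(\eps n)^{2/5}\bigr).
\]
Thus Lemma \ref{compare-lem} applies. But $\log(2t)\le t$ and
$M^{5/2}\ge C_2^{5/2}\eps n$, so the right side in that lemma is negative when
$C_2$ is large. This is a contradiction. The case $\eps=1$, in which $\mu$ is
arbitrary, gives Theorem \ref{main1}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main3}]
Take $\eps=1$. The hypothesis $M\ge C\log n\,(\log\log n)^2$, with $C$ large,
ensures that $M\ge C_1\Lambda(M)$. If $m_\opt(\mu)\le M$, nothing is lost.
Otherwise, put $Y=n/M^{5/2}\ge2$. By Lemma \ref{compare-lem}, the loss is at
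most
\[
\frac1{\sqrt M}\sup_{t\ge1}\left(C\log(2t)-\frac t{400Y}\right)
\le\frac{C\log Y}{\sqrt M}.\qedhere
\]
\end{proof}

\subsection*{Remarks}\hfill

\begin{invisimark}
One might prefer to minimize the expected total cost divided by $E[\ell]$,
which is the cost per search over many cleanups. Lemma \ref{pile-lem} and
\eqref{FT} hold, by the same arguments, with $E[\ell]$ in place of each
denominator $\ell$. Nothing after them involves $\ell$, so all three theorems
hold for this criterion too.
\end{invisimark}

\begin{invisimark}
In Section \ref{lower-sec} we used only $0\le\Pi(m)\le Cm\rho$. So the lower
bounds hold whatever the order in which the pile is scanned. The upper bounds
do use the cost $(j+1)/2$.
\end{invisimark}

\begin{invisimark}
We have not determined the best constant in Proposition \ref{numbered-prop},
nor whether the lower bound in Theorem \ref{main3} is sharp when $M$ is below
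$C\log n\,(\log\log n)^2$.
\end{invisimark}

\appendix
\section{Notation guide}\label{app}

\begin{center}
\begin{tabular}{lll}
$F(m)$, $m_\opt(\mu)$ & the cost per search and its least minimizer
 & \S\ref{setup-sec}\\
$L$ & $\lceil\log_2(n+1)\rceil$ & \S\ref{setup-sec}\\
$d_N$, $e_N$ & successful and failed search costs on $N-1$ objects
 & \S\ref{model-sec}\\
$V_P(x)$ & the rank of $x$ when the pile is $P$ & \S\ref{model-sec}\\
$\|f\|_{(W)}$ & a measure of the smoothness of $f$ at scale $W$
 & \S\ref{bs-sec}\\
$y_N(\theta)$ & the block endpoint near $\theta N$ & \S\ref{bs-sec}\\
$Z_i$, $q_i$ & the $i$-th new object and the mass of the first $i$
 & \S\ref{pile-sec}\\
$\Pi(m)$ & the part of $F(m)$ due to sequential searches & \S\ref{pile-sec}\\
$\rho_m$, $K_m$ & $\sum_x\mu(x)\min(1,m\mu(x))$ and $4n\rho_m/m$
 & \S\ref{pile-sec}\\
$F_0$ & $\bar d_{n+1}+\bar e_n$ & \S\ref{list-sec}\\
$\gamma_j^g$, $\Phi^g(P)$ & centered costs and their $\mu$-weighted sums
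 & \S\ref{list-sec}
\end{tabular}
\end{center}

\end{document}
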